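# The limits of a common price vector in parallel shortest path auctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much can be saved, in the worst case, by solving a many origins-many destinations shortest path problem with a single auction price vector. The graph is fixed and has positive integer arc lengths. Prices start at zero, and each individual price change must preserve the complementary slackness inequalities. Let there be $N$ nodes, $r$ origins and $r$ destinations, with origin-destination distances at most $D$ and Euler genus at most $g$. When $N$ and $D$ exceed a constant multiple of $r$, the best schedule of price changes on $q$ processors takes

$$\Theta\Big(\frac{ND}{q}\min\big\{r,\sqrt{(g+1)r}\big\}+rD\Big)$$

rounds in the worst case. Thus reusing prices can be guaranteed to save a factor of order $\sqrt r$ in work on planar graphs, and only a constant factor in general. Given a drawing of the graph, a serial two-sided auction with unit price steps attains the bound in expected number of iterations. No one-sided scheme attains it on planar graphs.

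*Keywords:* Shortest path problem; Auction algorithm; Lower bounds; Parallel speedup; Planar graphs

## 1. Introduction

The auction algorithm for shortest paths [1] adjusts node prices until a path from the origin to the destination satisfies complementary slackness. Polymenakos and Bertsekas [15] showed that many forward and reverse paths can work asynchronously on one price vector. In their Section 4.4 they apply this idea to many origins and many destinations, carrying the prices over from each destination to the next. They report a speedup of about 3 with ten origins and ten destinations, and attribute this modest figure to the small number of pairs.

This paper asks how far such schemes can be improved. With one destination, a single price vector serves all origins. With several destinations, different pairs may require incompatible prices, and the common vector has to travel among them. One may hope to shorten this journey by reordering the destinations, interleaving the pairs, changing the bids, or adding processors. Our lower bounds allow all of these, even with full knowledge of the graph.

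Consider $N$ nodes, positive integer lengths, $r$ origins and $r$ destinations, with origin-destination distances at most $D$. Treating the destinations separately takes $O(rND)$ price changes. For the model of Section 2, with $r\ge4$, $N\ge12r$ and $D\ge75r$, we prove the following.

- On some sparse graphs, every scheme needs $\Omega(rND)$ price changes.
- On planar graphs, a class that includes the pure grids tested in [15], the worst case is $\Theta(\sqrt r\,ND)$. For Euler genus $g\le r$ it is $\Theta(\sqrt{(g+1)r}\,ND)$.
- The planar saving requires both sides of the auction. If prices only rise, or only fall, some planar problems need $\Omega(rND)$ changes.
- On some planar problems, $r$ processors with private price vectors can finish in $O(D)$ rounds, while any number of processors sharing one vector need $\Omega(rD)$. So a large number of pairs does not by itself make a large speedup possible.

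It is known that short cycles force small price changes and make the running time depend on the arc lengths [1]. We use that device. What is new is the dependence on $r$, $g$ and $q$, for which we know of no earlier lower bound. Graph reduction [3] and $\epsilon$-scaling [2] alter the graph or relax complementary slackness, and they lie outside our model. The graph in Section 4 is adapted from Kelly's planar posets of large dimension [11].

The upper bound rests on an ordering of the destinations. The general tool for such orderings is the theory of spanning paths of low crossing number [4,9], applied to graph distances in [5]. The relevant set system was introduced in [14] and studied in [13,10], and it has VC dimension at most 4 in planar directed graphs [10]. That bound yields $r^{3/4}$ where we obtain $\sqrt r$, and the corresponding exponent tends to 1 as the genus grows.

Our direct argument borrows three ideas: the monotonicity of distance differences along shortest paths, used on surfaces in [12]; the analysis of three-site Voronoi diagrams, as in [8]; and the strip method for short Euclidean tours [6]. Recent sharp results on planar distance patterns [7,16] concern distances to the nodes of one face, whereas we must control the prices of all nodes.

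Section 2 gives the model and the main theorem. Section 3 bounds the number of price changes from below, and Section 4 treats parallel and one-sided schemes. Section 5 proves the matching upper bounds.

## 2. Runs with a common price vector

Let $(\mathcal N,\mathcal A)$ be a directed graph with positive integer arc lengths $a_{ij}$. Write $\delta(i,j)$ for the shortest distance from $i$ to $j$, possibly infinite. An *$(N,D,r,g)$-problem* consists of such a graph, $r$ origins and $r$ destinations, subject to three conditions:

- There are at most $N$ nodes.
- $\delta(s,d)\le D$ for every origin $s$ and destination $d$.
- The graph can be drawn without crossings on a closed surface of Euler characteristic at least $2-g$.

All four parameters are integers, and $g=0$ is the planar case. We put

$$\rho=\min\big\{r,\sqrt{(g+1)r}\big\}.$$

A price vector $p$ is *feasible* if

$$p_i\le a_{ij}+p_j,\qquad\forall (i,j)\in\mathcal A. \tag{2.1}$$

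An arc is *tight* if equality holds in (2.1). Feasibility implies $p_i-p_j\le\delta(i,j)$. Constant vectors are feasible, and so are componentwise maxima and minima of feasible vectors.

A feasible vector *certifies* the pair $(s,d)$ if $p_s-p_d=\delta(s,d)$. This holds exactly when some path from $s$ to $d$ is tight, which is how an auction recognizes a shortest path. In that case every shortest path from $s$ to $d$ is tight.

A *run with $q$ processors* is a finite sequence of feasible vectors $p(0)=0,p(1),p(2),\ldots$ in which each *round* $p(t)\to p(t+1)$ satisfies the following.

**Assumption 1.** *At most $q$ prices change.*

**Assumption 2.** *Each of these changes, applied alone to $p(t)$, gives a feasible vector.*

The run is *complete* if every origin-destination pair is certified at some time. Only price changes are charged. Extensions, communication and all other computation are free.

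Assumption 2 expresses asynchronism: a processor cannot rely on another processor's write taking effect together with its own. The schemes of [15], started from zero prices, generate runs. Their contractions move a price at most to the limit set by its neighbors. Outdated information only shortens the move, given their rule for forward and reverse paths that are one arc apart.

**Theorem 2.1.** *Let $r\ge4$, $N\ge12r$, $D\ge75r$, $g\ge0$ and $q\ge1$. The maximum, over all $(N,D,r,g)$-problems, of the least number of rounds in a complete run with $q$ processors is*

$$\Theta(\rho ND/q+rD),$$

*with absolute implied constants.*

The lower bound follows from Propositions 3.1 and 4.1, and the upper bound is Proposition 5.2.

A *satellite* of a node $v$ is a node joined to $v$ by two opposite arcs of length 1, and to nothing else.

**Lemma 2.1.** *Let $v$ have a satellite. In every run:*

*(a) The prices of $v$ and of its satellites change by at most 2 in each round.*

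*(b) If the values of $p_v$ at two times differ by $\Delta$, each satellite of $v$ changes price at least $(|\Delta|-2)/2$ times in between.*

**Proof.** In a feasible vector, the prices of $v$ and a satellite differ by at most 1. By Assumption 2, the old and new prices of either node are both within 1 of the old price of the other. This gives (a). In (b), the price of the satellite moves by at least $|\Delta|-2$ in total, and (a) applies. □

For convenience, [15] assumes that every node has incoming and outgoing arcs. Our examples can be brought to that form by adding each missing opposite arc with length $D+1$. This affects none of the conclusions.

## 3. A lower bound on the number of price changes

**Proposition 3.1.** *Let $r\ge4$, $N\ge12r$, $D\ge150\sqrt r$ and $g\ge0$. There is an $(N,D,r,g)$-problem with $O(N)$ arcs on which every complete run, with any number of processors, makes $\Omega(\rho ND)$ price changes.*

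In the construction, certain nodes called *hubs* carry a constant fraction of the graph as satellites. Each of $\Theta(r)$ selected pairs has a shortest path through every hub. Certifying such a pair therefore fixes all hub prices up to a common constant, and we arrange that different pairs fix them far apart.

### 3.1. The graph

Let $k$ be the largest power of 2 with $4k^2\le r$ and $24k^2\le g$, or let $k=1$ if there is none. By maximality, $96k^2\ge\min\{r,g+1\}$. Set

$$b=\lfloor\sqrt r/k\rfloor,\qquad h=\lfloor (D-4)/(3b)\rfloor,\qquad m=\lfloor N/(12k)\rfloor .$$

The hypotheses give

$$k\sqrt r\ge\frac{\rho}{10},\quad b\ge2,\quad kb\ge\frac{\sqrt r}{2},\quad h\ge\max\Big\{48,\frac D{4b}\Big\},\quad km\ge \frac N{24}. \tag{3.1}$$

Let $H$ be a $k\times k$ matrix of zeros and ones in which any two distinct rows differ in exactly $k/2$ columns. The Sylvester–Hadamard matrix has this property. For $k=1$ take $H=(0)$.

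The graph has the following parts. Here $c=(c_1,c_2)$ ranges over $\{1,\ldots,k\}^2$, $\nu$ over $\{1,2\}$, and $\alpha,\ell$ over $\{1,\ldots,k\}$.

- **Hubs.** There are two hubs $u,v$ with $2km$ satellites each, and $2k$ hubs $w^\nu_\ell$ with $m$ satellites each.

- **Chains.** For each $c$ there are nodes $x^c_1,\ldots,x^c_b$ and $y^c_1,\ldots,y^c_b$. Put $x^c_0=y^c_{b+1}=u$ and $x^c_{b+1}=y^c_0=v$. For $1\le i\le b$ there are arcs $x^c_i\to x^c_{i\pm1}$ and $y^c_{i\pm1}\to y^c_i$, all of length $h$.

- **Selectors.** There are nodes $e_c,\bar e_c,z^\nu_\alpha,\bar z^\nu_\alpha$. Their arcs, with lengths written above the arrows, are

$$e_c\xrightarrow{1}z^\nu_{c_\nu},\qquad z^\nu_\alpha\xrightarrow{1+hH_{\alpha\ell}}w^\nu_\ell\xrightarrow{1+h(1-H_{\alpha\ell})}\bar z^\nu_\alpha,\qquad \bar z^\nu_{c_\nu}\xrightarrow{1}\bar e_c .$$

- **Selected pairs.** For each triple $\sigma=(c,i,j)$ with $1\le i,j\le b$, there is an origin $s_\sigma$ and a destination $d_\sigma$, with arcs

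$$s_\sigma\xrightarrow{h+3}x^c_i,\qquad y^c_i\xrightarrow{1}d_\sigma,\qquad s_\sigma\xrightarrow{jh}e_c,\qquad \bar e_c\xrightarrow{(b+1-j)h}d_\sigma .$$

There are $k^2b^2\le r$ selected pairs. Each remaining origin has one unit arc to some $e_c$, and each remaining destination has one unit arc from some $\bar e_c$.

**Lemma 3.1.** *This is an $(N,D,r,g)$-problem with $O(N)$ arcs.*

**Proof.** There are $6km\le N/2$ satellites. The number of other nodes is

$$2r+2k^2b+2k^2+6k+2\le6r\le N/2,$$

and there are $O(r)$ arcs among them. Through the selectors, every origin reaches every destination within distance $2bh+2h+4\le3bh+4\le D$.

Suppose $k=1$. Ignoring directions, the chains form the cycle $u,x_1,\ldots,x_b,v,y_1,\ldots,y_b$. Place $e$ and $\bar e$ inside it. Join $e$ to the $x$ half through the origins, join $\bar e$ to the $y$ half through the destinations, and draw the two selector paths between $e$ and $\bar e$. The remaining nodes are pendant, so the graph is planar.

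Suppose $k>1$. Remove the $4k^2$ chain arcs that meet $u$ or $v$, and the $8k^2$ selector arcs. What remains is planar. Each removed arc can be restored along a new handle, which lowers the Euler characteristic by 2. The Euler genus is therefore at most $24k^2\le g$. □

### 3.2. The cost of moving between pairs

**Lemma 3.2.** *Let $p$ and $p'$ certify two different selected pairs, and let $\Delta=p-p'$. Then*

$$W:=2k\big(|\Delta_u|+|\Delta_v|\big)+\sum_{\nu,\ell}|\Delta_{w^\nu_\ell}|\ \ge\ kh/2 .$$

**Proof.** Let $p$ certify the pair indexed by $\sigma=(c,i,j)$. Every path from $s_\sigma$ to $d_\sigma$ passes through exactly one hub. The shortest one through $u$, and likewise through $v$, has length $(h+3)+(b+1)h+1$. The one through $w^\nu_\ell$ has length $jh+(h+4)+(b+1-j)h$. All these lengths equal $(b+2)h+4$, so all these paths are tight. Reading off the prices along them gives

$$p_v-p_u=(2i-b-1)h,\qquad p_{w^\nu_\ell}-p_u=1+(i+1-j-H_{c_\nu\ell})h. \tag{3.2}$$

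The same equations hold for $p'$ and its triple $(c',i',j')$. There are three cases.

- If $i\ne i'$, then $|\Delta_v-\Delta_u|\ge2h$, and $W\ge4kh$.
- If $c_\nu\ne c'_\nu$ for some $\nu$, match the $k/2$ columns where these two rows of $H$ agree with the $k/2$ columns where they differ. Each matched pair $\ell,\ell'$ has $|\Delta_{w^\nu_\ell}-\Delta_{w^\nu_{\ell'}}|=h$. Hence $W\ge kh/2$.
- Otherwise only $j$ differs. Then $|\Delta_{w^\nu_\ell}-\Delta_u|\ge h$ for all $2k$ hubs $w^\nu_\ell$, and $W\ge2kh$. □

**Proof of Proposition 3.1.** For each selected pair, choose a time at which it is certified. These $k^2b^2$ times are distinct by Lemma 3.2. By Lemmas 2.1(b) and 3.2 and by (3.1), the number of satellite price changes between two consecutive times is at least

$$\frac{mW-12km}{2}\ \ge\ \frac{km(h-24)}4\ \ge\ \frac{kmh}{8}\ \ge\ \frac{ND}{768\,b}.$$

There are $k^2b^2-1\ge\frac34k^2b^2$ such intervals. The total is at least $k^2b\,ND/1024$, and $k^2b\ge k\sqrt r/2\ge\rho/20$. □

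We note two further properties of the planar case $k=1$.

First, a poor order of the destinations loses the whole saving. Consider a scheme that completes one destination before starting the next, as does the first scheme in [15, Section 4.4.2]. Suppose that $(i,j)$ is immediately followed by $(i+\lfloor b/2\rfloor,j)$ for all $i\le b/2$ and all $j$. By (3.2), each of these $\Omega(r)$ transitions moves $p_v-p_u$ by at least $D/6$. The scheme then makes $\Omega(rND)$ price changes.

Second, part of the bound survives without Assumption 2. Between any two selected pairs, some hub has $|\Delta|\ge h/2>2$, so at least $m\ge N/24$ satellites have different prices. Hence any sequence of feasible vectors that certifies all pairs involves $\Omega(rN)$ coordinate changes, however large its steps.

## 4. Limits of parallel and one-sided schemes

In this section $r\ge2$ and $D\ge6r$. The graph has nodes $x_0,\ldots,x_r$ and $y_0,\ldots,y_r$, origins $s_1,\ldots,s_r$, and destinations $d_1,\ldots,d_r$. For $1\le j\le r$ it has the unit arcs

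$$x_{j-1}\to x_j,\quad y_j\to y_{j-1},\quad s_j\to x_j,\quad s_j\to y_{j-1},\quad x_{j-1}\to d_j,\quad y_j\to d_j .$$

This much is Kelly's construction [11]. We add an arc $x_r\to y_r$ of length $D-2r$, and $m\ge1$ satellites at each destination.

The graph can be drawn on a cylinder, so it is planar. Draw the two chains as opposite vertical lines. Between levels $j-1$ and $j$, draw $x_j,s_j,y_{j-1}$ across the front and $x_{j-1},d_j,y_j$ across the back. The long arc follows the top rim.

The origin $s_j$ reaches $d_i$ along the $x$ chain if $i>j$, and along the $y$ chain if $i<j$. In both cases the distance is at most $r$. It reaches $d_j$ only through the long arc, and $D-2r\le\delta(s_j,d_j)\le D$. Thus a vector that certifies $(s_j,d_j)$ has $p_{d_j}\le p_{s_j}-(D-2r)$, and $p_{d_i}\ge p_{s_j}-r$ for $i\ne j$. It follows that

$$p_{d_i}-p_{d_j}\ \ge\ D-3r\ \ge\ D/2,\qquad\forall i\ne j. \tag{4.1}$$

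**Proposition 4.1.** *Let $m=1$, so that the graph has $5r+2$ nodes.*

*(a) Every complete run, with any number of processors, has at least $rD/8$ rounds.*

*(b) For each destination, some one-processor run of at most $4D$ rounds certifies all $r$ pairs with that destination.*

*(c) Some complete one-processor run has at most $8rD$ rounds.*

**Proof.** (a) Choose a time $t_j$ at which $(s_j,d_j)$ is certified. By (4.1), the difference $p_{d_i}-p_{d_j}$ moves by at least $D$ between $t_i$ and $t_j$. By Lemma 2.1(a) it moves by at most 4 per round. So the $r$ times are pairwise at least $D/4$ apart, and the run has at least $(r-1)D/4\ge rD/8$ rounds.

(b) Let $U$ consist of the $3r+2$ chain nodes and origins. It induces an acyclic graph, and no arc enters it from outside. For the destination $d_j$, proceed as follows.

1. Lower the prices in $U$ to $-D$, one at a time, in topological order.
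2. Lower $d_j$ and its satellite alternately by one unit, starting with $d_j$, until $p_{d_j}=-D$.
3. In reverse topological order, raise each $i\in U$ to $G_i=\min\{\delta(i,d_j)-D,0\}$.

The first stage preserves feasibility because the predecessors of a node are lowered before it. The second does so because all of $U$ is at $-D$. After it, the prices outside $U$ agree with the feasible vector $G$. In the third stage the successors of a node already have their $G$ values when it is raised, so feasibility is again preserved. The final vector $G$ certifies every pair $(s_i,d_j)$. The number of rounds is at most $2(3r+2)+2D\le4D$.

(c) A one-processor run can be retraced backwards. Perform and then retrace each of the runs in (b). □

On this problem, private price vectors allow $r$ processors to finish in $4D$ rounds. With a common vector, no number of processors improves on the best one-processor run by more than a factor of 64.

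Call a run *one-sided* if no price ever falls, or if no price ever rises. Runs made only of forward iterations, or only of reverse iterations, are one-sided.

**Proposition 4.2.** *Let $N\ge12r$ and $m=\lfloor N/(2r)\rfloor$. The graph gives an $(N,D,r,0)$-problem on which every complete one-sided run makes at least $rND/128$ price changes.*

**Proof.** There are $4r+2+rm\le N$ nodes. Choose times $t_j$ as above, and renumber the pairs so that $t_1<\cdots<t_r$. This does not affect (4.1). Put $\pi_j=p_{d_j}(t_j)$.

If prices never fall, then $\pi_1\ge0$ and

$$\pi_{j+1}\ge p_{d_{j+1}}(t_j)\ge\pi_j+D/2 .$$

If prices never rise, then $\pi_1\le0$ and

$$\pi_{j+1}\le p_{d_j}(t_{j+1})-D/2\le\pi_j-D/2 .$$

In both cases $|\pi_j|\ge(j-1)D/2$. Since $D\ge12$, Lemma 2.1(b) shows that each satellite of $d_j$ changes price at least $(j-1)D/8$ times. The total is at least $mDr(r-1)/16$. Now use $m\ge N/(4r)$ and $r-1\ge r/2$. □

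## 5. Two-sided schemes that attain the bounds

Fix any $(N,D,r,g)$-problem, together with a drawing on its surface. No relation among the parameters is assumed in this section. Choose one origin $o$, called the *anchor*. To each destination $d$ assign the *target vector*

$$f^d_i=\min\{\delta(i,d)-\delta(o,d),\,D\},\qquad i\in\mathcal N. \tag{5.1}$$

It is feasible, it has integer entries in $[-D,D]$, and $f^d_o=0$. The truncation does not affect $d$ or any origin, so $f^d$ certifies every pair with destination $d$.

For an order $d_1,\ldots,d_r$ of the destinations, define its *variation*

$$V=\sum_{n=1}^{r-1}\|f^{d_{n+1}}-f^{d_n}\|_1 .$$

Every order has $V\le2rND$. Two things remain to be shown:

- An order with $V=O(\rho ND)$ can be found from few single-origin computations (Section 5.1).
- The prices can follow an order at a cost governed by $V$ (Sections 5.2 and 5.3).

### 5.1. Ordering the destinations

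Let $T$ be a tree formed by shortest paths from $o$ to the destinations. A thin neighborhood of $T$ on the surface is a disc. Walk once around its boundary, starting beside $o$, and list the nodes as they are first passed. We call this the *tree order*. A node and its descendants are consecutive in it. If a subtree containing $o$ is contracted to a point, the tree arcs leaving the subtree surround that point in the tree order of their end nodes.

A *probe* is a pair $\lambda=(v,y)$ with $v\in\mathcal N$ and $y\in\{-D+1,\ldots,D\}$. There are at most $K=2ND$ probes, and we number them by positive integers. Put

$$\phi_\lambda(i)=\delta(v,i)-y,\qquad \phi_0(i)=\delta(o,i).$$

The probe *wins* at a node $i$ of $T$ if $\phi_\lambda(i)<\phi_0(i)$. It then wins at every child $j$ of $i$, because

$$\phi_\lambda(j)\le\phi_\lambda(i)+a_{ij}<\phi_0(i)+a_{ij}=\phi_0(j).$$

Probes that win at $o$ win throughout $T$, and we discard them.

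Arrange the remaining probes that win at $i$ in a list $\Lambda(i)$ as follows. The list $\Lambda(o)$ is empty. The list of a child $j$ is that of its parent, followed by the probes that first win at $j$. These are sorted by increasing $\phi_\lambda(j)$, with ties broken by probe number.

By (5.1), the probe $(v,y)$ wins at a destination $d$ exactly when $f^d_v<y$. Regarding lists as sets, we obtain

$$\|f^d-f^{d'}\|_1=|\Lambda(d)\,\triangle\,\Lambda(d')|. \tag{5.2}$$

**Lemma 5.1.** *Let $\lambda$ and $\mu$ be distinct probes. Visit in tree order the nodes whose lists contain at least one of them, and record at each node the one that occurs first in its list. The recorded sequence changes value at most $2g+2$ times.*

**Proof.** Consider the nodes of the graph at which one of $\phi_0,\phi_\lambda,\phi_\mu$ is finite. Color each with the index of the smallest of the three values, breaking ties in favor of the smaller index.

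The nodes of color $\lambda=(v,y)$ induce a connected subgraph. To see this, let $i$ have color $\lambda$, and let $j$ lie on a shortest path from $v$ to $i$. From $j$ to $i$, the function $\phi_\lambda$ increases by exactly $\delta(j,i)$, and the other two increase by at most that amount. An index preferred to $\lambda$ at $j$ would thus also be preferred at $i$. So $j$ has color $\lambda$. The same argument applies to $\mu$.

The nodes of $T$ of color 0 are those where neither probe wins. They form a subtree $T_0$ containing $o$. For $i\in T\setminus T_0$, let $i^*$ be the first node outside $T_0$ on the tree path from $o$ to $i$. By the definition of the lists, the probe recorded at $i$ is the color of $i^*$. Nodes with the same $i^*$ are consecutive in tree order.

Suppose the sequence changes at least $2g+3$ times, and put $n=g+2$. Then there are $2n$ tree arcs leaving $T_0$ whose end nodes, in tree order, have alternating colors. Contract $T_0$ and a spanning tree of each of the color classes $\lambda$ and $\mu$. Keep only the three resulting vertices and these $2n$ edges. We obtain a bipartite multigraph drawn on the surface, in which the edges around the vertex $T_0$ lead alternately to the other two vertices.

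Every boundary walk of a face passes through $T_0$ between two consecutive edges. It therefore visits both other vertices and has length at least 4. The boundary walks have total length $4n$, so there are at most $n$ faces. Euler's inequality gives $3-2n+n\ge2-g$, that is, $n\le g+1$. This is a contradiction. □

> **Ordering rule.** Mark each probe independently with probability $\theta=K^{-1}\sqrt{2r/(2g+3)}$. Label each destination with the last marked probe in its list, or with 0 if there is none. Sort the destinations by label, and those with equal labels by tree order.

Note that $\theta\le1$, since $r\le N$.

**Lemma 5.2.** *The order produced by this rule satisfies $\mathrm E[V]\le10\rho ND$.*

**Proof.** Let $M$ be the number of marked probes. Let $B(d)$ be the initial part of $\Lambda(d)$ ending with the label of $d$, and let it be empty if the label is 0.

Consider the destinations with a given label $\lambda\ne0$. Another probe $\mu$ belongs to $B(d)$ exactly when it precedes $\lambda$ in $\Lambda(d)$. By Lemma 5.1, its membership changes at most $2g+2$ times as we pass through these destinations. There are at most $M$ passages from one label to the next, and each changes the membership of at most $K$ probes. Hence

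$$\sum_{n=1}^{r-1}|B(d_n)\,\triangle\,B(d_{n+1})|\le(2g+3)KM .$$

The set $\Lambda(d)\setminus B(d)$ is the unmarked tail of a list that does not depend on the marks. Its expected size is at most $\sum_{n\ge1}(1-\theta)^n\le1/\theta$. Also $\mathrm E[M]\le\theta K$. From (5.2) and the triangle inequality,

$$\mathrm E[V]\le(2g+3)\theta K^2+\frac{2r}{\theta}=4ND\sqrt{(4g+6)r}\le10ND\sqrt{(g+1)r}.$$

Together with $V\le2rND$, this proves the lemma. □

The rule does not require the target vectors. The labels are determined by $T$ and by the values of $\phi_\lambda$, for marked $\lambda$, at the nodes of $T$ where $\lambda$ wins. At such a node $\delta(v,i)<\delta(o,i)+y\le2D$. It is therefore enough to know the distances below $2D$ from the anchor and from the nodes of the marked probes. The expected number of these starting nodes is at most $1+\sqrt r$.

### 5.2. The serial algorithm

We use auction iterations with unit price steps. In a *forward iteration*, the path is extended if its last node has a tight outgoing arc. Otherwise the price of that node rises by 1, and the node is removed unless it is the only node of the path. We call the latter case a contraction. A *reverse iteration* treats the first node of the path in the same way, using incoming arcs and lowering the price by 1.

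With integer data, both iterations keep the prices feasible and the path tight. The path has no cycle because lengths are positive.

**Anchored auction.** Start with $p=0$, and order the destinations by the rule above. For each destination $d$ in turn:

- **Step 1 (Reverse side).** Starting from the path $(d)$, perform reverse iterations until the path begins at the anchor $o$.
- **Step 2 (Forward side).** Set $F=\{d\}$. For each origin $s$ in turn, start from the path $(s)$ and perform forward iterations until its last node is in $F$. Then add the nodes of the path to $F$.

During Step 2 the prices in $F$ do not change, and every node of $F$ has a tight path to $d$. So all pairs with destination $d$ are certified when the step ends.

**Proposition 5.1.** *Given $D$ and the drawing, the anchored auction solves every $(N,D,r,g)$-problem in an expected number $O(\rho ND+rN)$ of iterations. This includes the iterations, on scratch prices, that supply the distances for the ordering rule. For $D\ge\sqrt r$ the bound is $O(\rho ND)$.*

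**Proof.** We show along the way that $p_o=0$ and $p_i\le D$ for all $i$ at all times. While $d$ is being treated, let $\Phi=\|p-f^d\|_1$.

In Step 1 prices only fall, and $o$ is never contracted. Feasibility gives $p_d\ge-\delta(o,d)$. Just before a contraction at $i$, the path is tight, so

$$p_i=p_d+\delta(i,d)\ge f^d_i .$$

If the inequality is strict, $\Phi$ falls by 1. Otherwise $\Phi$ rises by 1 and $p_i$ drops below $f^d_i$, so $i$ cannot be contracted again in this step. There are thus finitely many contractions, and the step ends with $p_d=-\delta(o,d)$.

In Step 2 the price $p_d$ is fixed. Just after a contraction at $i$, feasibility gives $p_i\le\delta(i,d)-\delta(o,d)$. In particular $i\ne o$, and $p_i\le D$ if $i$ is an origin. If $i$ is not an origin, its old price was at most $p_s-1\le D-1$, so again $p_i\le D$. Thus the new price is at most $f^d_i$, and $\Phi$ has fallen by 1.

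The number of contractions for $d$ is therefore at most $2N$ plus the net decrease of $\Phi$. Initially $\Phi\le ND$. Passing from $d_n$ to $d_{n+1}$ raises $\Phi$ by at most $\|f^{d_{n+1}}-f^{d_n}\|_1$. In all there are at most $ND+V+2rN$ contractions.

Each extension is either undone by a contraction or survives in a final path. For each destination, at most $N$ survive in Step 1. At most $N$ survive in Step 2, since each surviving arc leaves a node newly added to $F$. Lemma 5.2 now gives the stated bound for Steps 1 and 2.

To find the distances below $2D$ from a node $v$, perform forward iterations from $(v)$, with scratch prices initially zero, until $p_v=2D$. No price exceeds $2D$, so this takes $O(ND)$ iterations. By feasibility, every node $i$ with $\delta(v,i)<2D$ ends with a positive price. It was therefore the last node of the path at some time, and then $\delta(v,i)=p_v-p_i$. The expected cost of all these computations is $O(\sqrt r\,ND)$. □

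### 5.3. Parallel runs

**Proposition 5.2.** *For every $(N,D,r,g)$-problem and every $q\ge1$, there is a complete run with $q$ processors and at most $11\rho ND/q+4rD$ rounds.*

**Proof.** Let $f\le\bar f$ be feasible integer vectors with entries in $[-D,D]$. The vectors

$$p^\ell=\min\{\bar f,\max\{f,\ell\}\},\qquad \ell=-D,\ldots,D,$$

are feasible and lead from $f$ to $\bar f$. In passing from $p^\ell$ to $p^{\ell+1}$, the prices in some set $S_\ell$ rise from $\ell$ to $\ell+1$, and the others stay fixed.

Making any subset of these changes gives a feasible vector. Indeed, if both ends of an arc lie in $S_\ell$, their prices differ by at most 1. Otherwise the two prices are those of $p^\ell$ or those of $p^{\ell+1}$. The changes can therefore be made $q$ at a time, in either direction, in accordance with Assumption 2. Moving between $f$ and $\bar f$ takes at most $\|\bar f-f\|_1/q+2D$ rounds.

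Any two feasible integer vectors $f,f'$ with entries in $[-D,D]$ can be joined through $\max\{f,f'\}$. This takes at most $\|f-f'\|_1/q+4D$ rounds. By Lemma 5.2, some order has $V\le10\rho ND$. Visiting $0,f^{d_1},\ldots,f^{d_r}$ in that order takes at most $(ND+V)/q+4rD$ rounds. □

This completes the proof of Theorem 2.1. Proposition 5.2 counts rounds of price changes only, and does not bound the time needed to compute the schedule. Its role is to show that the lower bounds cannot be raised within the model.

To conclude, for the parameters of Theorem 2.1, the worst-case work of a common price vector can be reduced below order $rND$ by a factor of order $\max\{1,\sqrt{r/(g+1)}\}$, and by no more. On planar graphs the full saving comes from two-sided bidding with a suitable order of the destinations. No number of processors removes the term $rD$. These are worst-case statements, and they do not contradict the favorable behavior observed in [15] on randomly generated graphs.
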